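# Near-Optimal Decisions Without Calibration in Lattice Sensor Networks with Power-Law Path Loss and Bounded Asymmetric Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-synchronizing sensor network with asymmetric channels agrees on a weighted average of its measurements. The weights depend on all the channels, and the usual remedy is to estimate all $N$ of them. We ask when a large network can do without this calibration.

The sensors occupy a periodic grid in dimension $d$, and link gains decay with distance with exponent $\nu>d$. Each directed link has its own static fading coefficient. These coefficients are i.i.d., bounded, and bounded away from zero. We prove that all positive and negative moments of the weights are bounded uniformly in $N$ in two cases: for any fading depth if $\nu<5d/3$, and for all $\nu<2d$ if the fading is shallow enough or the deployment dense enough. The required depth or density does not depend on $N$.

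In both cases, and for arbitrary constant delays, the uncalibrated network attains the variance of the centralized best linear unbiased estimator up to a mean factor $1+O(\epsilon^2/\Delta)$. Here $\epsilon$ is the fading depth and $\Delta$ the density. In the plane the limit $\nu=4$ cannot be raised, since this bound is false for every $\nu>4$.

## 1 Introduction and Motivations

A sensor network without a fusion center should reach a decision about as good as the one a fusion center would take. Scutari, Barbarossa and Pescosolido [1] proposed linearly coupled integrators for this purpose. They showed that the ratio of two consensus values does not depend on the propagation delays. Channel asymmetry is harder to remove. It gives sensor $i$ a weight $\gamma_i$, where $\gamma$ is the left null vector of the network Laplacian. To cancel these weights in a strongly connected network, [1] uses $N+1$ scheduled runs, repeated whenever the channels change. Yet in a simulation with 40 nodes and random channels, the uncalibrated ratio was already close to the centralized estimate.

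The same obstacle appears in later work. Algorithms for row-stochastic networks estimate $\gamma$ by exchanging vectors of length $N$ [2, 3]. Over-the-air averaging has been obtained when the fading is renewed over time and the mean gains are reciprocal [4]. With static independent gains, $\gamma$ is the stationary vector of a random non-reversible Markov chain. It is well understood on complete graphs and on sufficiently dense random graphs [5, 6], where the chain mixes rapidly. A large geometric network mixes slowly, so small local asymmetries may accumulate over many hops.

Bounding $\gamma$ uniformly in $N$ is the finite-volume form of the invariant density problem for random walks in random environment. That problem has been solved only for special classes [7, Sec. 1.4.3]. These include balanced environments [8], Dirichlet environments in $d\ge3$ [9], and ballistic walks in $d\ge4$ [10]. Weak isotropic disorder in $d\ge 3$ was treated in [13], following the renormalization arguments of [11, 12]. For power-law jumps, the closest results that we know assume reversible rates [14] or rates with no local drift [15, 16]. Independent fading has neither property, and sensor networks are usually planar.

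Our contributions, for a periodic grid with power-law gains and bounded i.i.d. fading, are the following:

i) For $d<\nu<5d/3$, we bound all moments of $\gamma_i$ and $1/\gamma_i$ uniformly in $N$, with no smallness assumption on the fading.

ii) We extend the bound to $d<\nu<2d$ under a condition on fading depth and density that does not involve $N$.

iii) In both cases we bound the loss in estimation variance and show that the error in computing a fixed bounded average vanishes as $N$ grows.

iv) We show that the variance bound fails in the plane for $\nu>4$, and that it fails for worst-case fading whenever $\nu>d+1$.

The proof uses the covariance inequality for decision trees of O'Donnell, Saks, Schramm and Servedio [17], Chatterjee's method for turning covariance bounds into moment bounds [18], and Talagrand's convex distance inequality [19]. Our influence estimate (16) is an analogue, for Markov chains, of the O'Donnell–Servedio inequality for monotone Boolean functions [20].

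Section 2 describes the mechanism and the model. Section 3 states and discusses the results, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Reaching Decisions Through Self-Synchronization in a Large Network

### 2.1 The two-step consensus mechanism

Sensor $i$ holds a local statistic $g_i$ and a coefficient $c_i>0$. The network should compute

$$\omega_0=\frac{\sum_i c_ig_i}{\sum_i c_i}.$$

In the scheme of [1], the states evolve according to

$$\dot x_i(t)=g_i+\frac K{c_i}\sum_{j\ne i}a_{ij}\big(x_j(t-\tau_{ij})-x_i(t)\big),\qquad K>0 .$$

Let $\mathbf L$ be the Laplacian, with $\mathbf L_{ij}=-a_{ij}$ for $i\neq j$ and zero row sums. Suppose that the gains are nonnegative, the digraph is strongly connected, the delays are finite and constant, and the initial functions are continuously differentiable. Let $\gamma>0$ be defined by

$$\gamma^T\mathbf L=0,\qquad \sum_i\gamma_i=N .$$

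By [1, Theorem 1], every $\dot x_i(t)$ converges to

$$\omega^\star(g)=\frac{\sum_i\gamma_ic_ig_i}{\sum_i\gamma_ic_i+K\sum_{i\neq j}\gamma_ia_{ij}\tau_{ij}} .$$

A second run with all $g_i=1$ gives every node the *uncalibrated decision*

$$\hat\omega=\frac{\omega^\star(g)}{\omega^\star(\mathbf 1)}=\frac{\sum_i\gamma_ic_ig_i}{\sum_i\gamma_ic_i},$$

which does not depend on the delays.

**Example: linear estimation.** Let $y_i=A_i\chi+n_i$, where $\chi$ is unknown and $A_i\ne0$. The noises $n_i$ are centered, have variances $\sigma_i^2>0$, and are independent of each other and of the channels. With $g_i=y_i/A_i$ and $c_i=A_i^2/\sigma_i^2$, the value $\omega_0$ is the centralized best linear unbiased estimate. For Gaussian noise it is the maximum likelihood estimate. Given the channels, $\hat\omega$ is also unbiased, and its variance is larger by the *loss factor*

$$\Lambda=\frac{\sum_i\pi_i\gamma_i^2}{\big(\sum_i\pi_i\gamma_i\big)^2}\ \ge 1,\qquad \pi_i=\frac{c_i}{\sum_jc_j}.$$

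For identical sensors, the network performs like a fusion center with $N/\Lambda$ sensors.

### 2.2 Network and channel model

We make the following assumptions.

**a1)** The nodes form the grid $\mathcal V=(\mathbb Z/D\mathbb Z)^d$, with $D\ge2$ and $N=D^d$. The Euclidean distance from $x$ to $0$ on this torus is $|x|$.

**a2)** For $i\ne j$,

$$a_{ij}=\xi_{ij}\,w(i-j),\qquad w(x)=Z^{-1}\max(1,|x|/\ell)^{-\nu},$$

where $\nu>d$ and $1\le\ell\le D$. The constant $Z>0$ has no effect on $\gamma$.

**a3)** The fading coefficients $\xi_{ij}$ are constant in time and i.i.d. over *ordered* pairs. They take values in $[1,1+\epsilon]$, where $1+\epsilon\le\kappa$ for some fixed $\kappa$.

After rescaling, a3) covers every law supported on a compact subset of $(0,\infty)$. The length $\ell$ is the reference distance of the path loss in units of the sensor spacing, so $\Delta=\ell^d$ measures the density of the deployment. We set

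$$\theta=\epsilon/\sqrt\Delta .$$

We write $\|\cdot\|_p$ for the $L^p$ norm over the fading. Unless stated otherwise, positive constants $C$ and $c$ depend only on $d,\nu,\kappa$ and on any displayed subscript.

## 3 Conditions for Near-Optimal Decisions Without Calibration

**Theorem 1.** *Assume a1)–a3). There is $\theta_0=\theta_0(d,\nu,\kappa)>0$ with the following property. Suppose that either*

*(i) $d<\nu<5d/3$, or*

*(ii) $d<\nu<2d$ and $\theta\le\theta_0$.*

*Then, for every $1\le p<\infty$, every network size and every node $i$,*

$$\|\gamma_i-1\|_p+\|\gamma_i^{-1}-1\|_p\le C_p\,\theta. \tag{1}$$

**Proof.** See Appendix C.1. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold for any finite constant delays.*

1. *For any deterministic $c_i>0$,*
$$\mathbb E\Lambda\le1+C\epsilon^2/\Delta. \tag{2}$$

2. *For any deterministic $c_i>0$ and $g_i\in[-1,1]$, and any $\delta>0$,*
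$$\mathbb E(\hat\omega-\omega_0)^2\le C_\delta\Big(\frac{\max_i c_i}{\min_i c_i}\Big)^4\theta^2\,N^{\nu/d-2+\delta}. \tag{3}$$

**Proof.** See Appendix C.2. ∎

The exponent in (3) is negative for small $\delta$. Hence, for sensors of comparable quality, the error that calibration would remove disappears as the network grows. The next result gives two limits to these conclusions.

**Theorem 2.** *Assume a1) and a2), fix $\ell$, and let all $c_i$ be equal.*

1. *Let $d=2$ and $\nu>4$. Let $\xi_{ij}=1+\epsilon U_{ij}$, where the $U_{ij}$ are i.i.d. with a fixed non-degenerate law on $[0,1]$. There is $c>0$, independent of $N$, such that*
$$\lim_{\epsilon\to0}\epsilon^{-2}(\mathbb E\Lambda-1)\ge c\log N .$$
*Thus no choice of $C$ and $\theta_0$ makes (2) valid for all $N$ and all $\theta\le\theta_0$.*

2. *Let $\nu>d+1$ and $\epsilon>0$. There are deterministic $\xi_{ij}\in\{1,1+\epsilon\}$ for which $\Lambda\ge cN$, with $c>0$ independent of $N$.*

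**Proof.** See Appendix D. ∎

### 3.1 Impact of path loss and density

For a planar network the results read as follows.

| Decay of the gains | Uncalibrated network |
|---|---|
| $2<\nu<10/3$ | Bounded loss for any bounded fading, at any density |
| $10/3\le\nu<4$ | Bounded loss for any bounded fading, above a density independent of $N$ |
| $\nu>4$ | The uniform bound (2) is false |

In the first two rows the mean loss factor tends to one as the density increases, uniformly in $N$. In three dimensions, case (i) covers $3<\nu<5$ and case (ii) covers $3<\nu<6$.

Let $\eta$ be the path-loss exponent of the received power. If the gains are proportional to received power, then $\nu=\eta$. If they are proportional to amplitude, as in the example given in [1], then $\nu=\eta/2$.

### 3.2 Effect of randomness on the consensus weights

By Theorem 2, arbitrarily shallow fading can reduce a planar network with $\nu>3$ to a bounded number of effective sensors. In that range, (1) cannot follow from a deterministic perturbation bound.

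To see where the two exponents come from, consider a walk that jumps from $i$ to $j$ at rate $a_{ij}$, and take $\ell=1$. Its stationary vector is $\gamma$. In time $T\approx r^{\nu-d}$ it makes a jump of length about $r$, which spreads it over about $r^d$ nodes. We write $\gamma_i$ as a product with one factor for each dyadic $r$, and we bound the fluctuation of each factor in two ways.

The first bound uses the fact that the walk reads the channels of only about $T$ nodes. It gives a variance of order $T^{3/2}/r^d$, up to a logarithm, for any fading depth. The second gives nearly $\theta^2T/r^d$, but it requires a prior bound on one moment of the weights. These quantities decay with $r$ when $\nu<5d/3$ and $\nu<2d$, respectively.

### 3.3 The infinite network

**Corollary 2.** *On $\mathbb Z^d$, consider the walk with rates $\xi_{ij}\max(1,|i-j|/\ell)^{-\nu}$, where $\ell\ge1$ and the $\xi_{ij}$ satisfy a3). Assume (i) or (ii). Then the environment seen from the walk has an invariant probability measure equivalent to the law of $\xi$. Its density and the reciprocal of its density have finite moments of all orders.*

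**Proof.** See Appendix C.3. ∎

## 4 Concluding Remarks

Under the assumptions of Theorem 1, two runs of the self-synchronization mechanism give an estimate whose mean variance is within a constant factor of the centralized optimum. The factor does not depend on the network size or on the delays, and it is close to one in a dense deployment.

We have not settled the planar case $\nu=4$, or the range $5d/3\le\nu<2d$ with $\theta>\theta_0$. For planar networks with $\nu>4$, Theorem 2 disproves (2), but it does not show that the loss diverges at a fixed fading depth. The proof uses translation invariance and both bounds in a3). It therefore does not cover networks with a boundary, a hard reception threshold, or unclipped Rayleigh fading.

## Appendix A: Regularized Consensus Weights

### A.1 Basic definitions

Put $\alpha=\nu-d$. We write $f\asymp g$ if $cf\le g\le Cf$, and we call an array $\xi$ *admissible* if its entries lie in $[1,1+\epsilon]$. Choose $Z$ so that $\sum_{x\in\mathcal V}w(x)=1/(2\kappa)$. Then $Z\asymp\Delta$.

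Let $r_*=\sqrt d\,D/\ell$. For $1\le r\le r_*$ define

$$w_r(x)=\frac1{2Z}\max(r,|x|/\ell)^{-\nu},\qquad \lambda_r=\sum_xw_r(x),\qquad T_r=1/\lambda_r .$$

Counting lattice points gives $\lambda_r\asymp r^{-\alpha}$. Also $\lambda_r\le1/4$. Let $W_r$ be the symmetric matrix with entries $w_r(i-j)$, and set

$$S_r=I-\mathbf L-W_r,\qquad G_r=\lambda_r(I-S_r)^{-1},\qquad u^r=G_r^T\mathbf 1 .$$

We omit the scale when it is fixed. For admissible $\xi$, the matrix $S$ has row sums $1-\lambda$, and

$$S_{ii}\ge\tfrac14,\qquad \tfrac12w(i-j)\le S_{ij}\le\kappa\, w(i-j)\quad(i\ne j). \tag{4}$$

Consider the walk that, at each step, stops with probability $\lambda$ and moves from $i$ to $j$ with probability $S_{ij}$. Then $G_{yx}$ is the probability that the walk started at $y$ stops at $x$. In particular, $G$ is stochastic. The vector $u$ is the unique solution of

$$u_j=\lambda+\sum_iu_iS_{ij}. \tag{5}$$

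Its entries sum to $N$, so translation invariance gives $\mathbb Eu_j=1$.

At $r=r_*$ the function $w_r$ is constant. Hence $\gamma^T(\mathbf L+W_{r_*})=\lambda_{r_*}\mathbf 1^T$, that is,

$$\gamma=u^{r_*}.$$

### A.2 Deterministic bounds

To a scale $s\in[1,r_*]$ we associate

$$R=C_0\,s^{2\max(1,\alpha)},\qquad \sigma_i=1+\frac{|i|}{\ell R},\qquad\psi_i=\sigma_i^{-\nu},$$

where $C_0\ge1$ is a large constant. Note that $\sum_i\psi_i\le C\Delta R^d$. Since $\psi_j/\psi_i\le(1+|i-j|/\ell)^\nu$, we also have

$$w(i-j)\,\psi_j\le C\psi_i/\Delta. \tag{6}$$

**Lemma 1.** *At scale $s$, for every admissible $\xi$,*

$$\kappa\sum_jw(i-j)|\psi_j-\psi_i|\le\frac\lambda8\psi_i,\qquad S\psi\le\Big(1-\frac\lambda2\Big)\psi,\qquad G\psi\le2\psi. \tag{7}$$

*Moreover, $\lambda\le u_i\le CR^d$, and $u_i\asymp u_j$ whenever $|i-j|\le\ell$.*

**Proof.** Split the first sum into three parts.

- If $|i-j|\le\ell\sqrt R$, then $|\psi_j-\psi_i|\le CR^{-1/2}\psi_i$.
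- The remaining $j$ with $\sigma_j\ge\sigma_i/2$ satisfy $|\psi_j-\psi_i|\le2^\nu\psi_i$. Their total $w$-weight is at most $CR^{-\alpha/2}$.
- If $\sigma_j<\sigma_i/2$, then $|i-j|\ge\ell R\sigma_i/2$, so $w(i-j)\le C\Delta^{-1}R^{-\nu}\psi_i$. Since $|\psi_j-\psi_i|\le\psi_j$, these terms contribute at most $CR^{-\alpha}\psi_i$.

The sum is therefore at most $CR^{-\min(1,\alpha)/2}\psi_i$. For large $C_0$ this gives the first inequality in (7). The second follows from (4), and the third from $G=\lambda\sum_{t\ge0}S^t$.

By (5), we have $u_j\ge\lambda$ and

$$(1-S_{jj})u_j=\lambda+\sum_{i\ne j}u_iS_{ij}.$$

Here $c\le1-S_{jj}\le1$, so $u_j\asymp\lambda+\sum_iu_iw(i-j)$. The right side changes by a bounded factor when $j$ moves by at most $\ell$.

Finally, (6) and (7) give

$$\sum_iu_iw(i)\le C\Delta^{-1}\mathbf 1^TG\psi\le CR^d.$$

This bounds $u_0$. Translating $\xi$ gives the same bound at every node. ∎

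### A.3 Passing from one scale to the next

Let $r_l=\min(2^l,r_*)$ for $0\le l\le n$, where $n$ is the first index with $r_n=r_*$. Let $q_0$ be the indicator of node $0$, and set

$$q_l=\frac{w_{r_{l-1}}-w_{r_l}}{\lambda_{r_{l-1}}}\quad(l\ge1),\qquad X_l=\langle u^{r_l}-\mathbf 1,q_l\rangle\quad(l\ge0).$$

**Lemma 2.** *Suppose that $\|X_l\|_p\le p\beta_l$ for all $l$ and all even $p$. Then, for every integer $p\ge1$, every $k\le n$ and both signs,*

$$\big\|(u_0^{r_k})^{\pm1}-1\big\|_p\le\exp\Big(Cp\sum_{l=0}^n(l+1)^2\beta_l\Big)-1 .$$

**Proof.** Let $r=r_{l-1}$ and $s=r_l$. From $(u^s)^T(\mathbf L+W_s)=\lambda_s\mathbf 1^T$ we obtain

$$u^s=G_r^Tm,\qquad m=\frac{\lambda_s}{\lambda_r}\mathbf 1+\frac1{\lambda_r}(W_r-W_s)u^s .$$

Here $m_0-1=X_l$, and every entry of $m$ is at least $\lambda_s/\lambda_r\ge2^{-\nu}$.

The ratio $u_x^s/u_x^r$ is the average of $m_y$ with weights $(G_r)_{yx}/u_x^r$. By Jensen's inequality and $u^r_x\ge\lambda_r$,

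$$|u_x^s/u_x^r-1|^p\le T_r\sum_y(G_r)_{yx}|m_y-1|^p .$$

Sum over $x$, use that $G_r$ is stochastic, and take expectations. Translation invariance gives

$$\|u_0^s/u_0^r-1\|_p\le T_r^{1/p}\|X_l\|_p. \tag{8}$$

Put $Y_0=u_0^{r_0}$ and $Y_l=u_0^{r_l}/u_0^{r_{l-1}}$. All these variables are at least $c$, and $Y_0-1=X_0$. With $p_l=2p(l+1)^2$, inequality (8) therefore gives

$$\|Y_l^{\pm1}-1\|_{p_l}\le Cp_l\beta_l .$$

Since $\sum_l1/p_l\le1/p$, expanding the product and applying Hölder's inequality yields

$$\Big\|\prod_{l\le k}Y_l^{\pm1}-1\Big\|_p\le\prod_{l\le k}(1+Cp_l\beta_l)-1 .$$

This proves the lemma. ∎

## Appendix B: Concentration of Local Averages

Fix a scale $s$. A *test function of height $b$* is a deterministic vector $q$ with

$$0\le q\le b\psi,\qquad\sum_iq_i\le1.$$

For such a vector, let $F=\langle u,q\rangle$. Then $F\ge0$ and $\mathbb EF=\sum_iq_i\le1$.

The vector $q_0$ is a test function of height $1$ at scale $1$. For $l\ge1$ and a suitable $C$, the definition of $w_r$ shows that

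$$q_l/C\ \text{ is a test function of height }\ \Delta^{-1}r_l^{-d}\ \text{ at scale } r_l. \tag{9}$$

We prove two bounds of the form

$$\|F-\mathbb EF\|_p\le Cp\,(v+\sqrt v)\qquad\text{for all even }p. \tag{10}$$

### B.1 A bound for arbitrary fading depth

**Lemma 3.** *If $b\le1/\Delta$, then (10) holds with $v=b\,T^{3/2}\log(2s)$.*

**Proof.** We may assume $q\ne0$. Let $h=Gq$. Then

$$F=\sum_yh_y,\qquad h=\lambda q+Sh,\qquad 0<h\le2b\psi .$$

By *row $i$* we mean $(\xi_{ij})_{j\ne i}$. A superscript $(i)$ indicates that this row has been replaced by an independent copy.

**Step 1: a covariance inequality.** We show that every bounded function $\Phi$ of $\xi$ satisfies

$$|\operatorname{Cov}(F,\Phi)|\le bT\sum_i\mathbb E|\Phi-\Phi^{(i)}|. \tag{11}$$

We follow the argument of [17]. Generate the walk from $y$ using auxiliary randomness, and read row $i$ when the walk first makes a move from $i$. The mean number of moves is at most $T$. Let $f\in[0,b]$ be the value of $q$ at the stopping point, so that $\mathbb E[f\mid\xi]=h_y$.

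Let $i_1,\dots,i_J$ be the distinct rows read, in order. Let $\xi^{[t]}$ be $\xi$ with rows $i_1,\dots,i_t$ replaced by those of an independent copy.

Condition on the auxiliary randomness and on the rows read up to a given stage. The unread rows still have their product law, and so do the replacements. It follows that $\xi^{[J]}$ has the law of $\xi$ and is independent of $f$. Thus

$$\operatorname{Cov}(h_y,\Phi)=\mathbb E\big[f\,(\Phi(\xi)-\Phi(\xi^{[J]}))\big].$$

The auxiliary randomness and the first $t-1$ rows read determine the event $\{t\le J,\ i_t=i\}$. Given this event, $(\xi^{[t-1]},\xi^{[t]})$ has the law of $(\xi,\xi^{(i)})$. Telescoping over $t$ gives

$$|\operatorname{Cov}(h_y,\Phi)|\le b\sum_i\rho_{yi}\,\mathbb E|\Phi-\Phi^{(i)}|,$$

where $\rho_{yi}$ is the probability, averaged over $\xi$, that the walk from $y$ reads row $i$. This probability depends only on $i-y$. Therefore $\sum_y\rho_{yi}=\sum_j\rho_{0j}\le T$, and (11) follows.

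**Step 2: the effect of one row.** Let $\eta_y$ be the probability, given $\xi$, that the walk from $y$ visits $i$. It does not depend on row $i$. Counting returns to $i$ gives

$$u_i=\frac{\lambda\sum_y\eta_y}{\lambda+\sum_{j\ne i}S_{ij}(1-\eta_j)} .$$

By (4), we conclude that $u_i^{(i)}\le2\kappa u_i$. The resolvent identity $G^{(i)}-G=TG^{(i)}(S^{(i)}-S)G$ gives

$$F^{(i)}-F=Tu_i^{(i)}\sum_{j\ne i}(a_{ij}^{(i)}-a_{ij})(h_j-h_i).$$

Consequently,

$$|F^{(i)}-F|\le I_i:=4\kappa^2Tu_i\sum_jS_{ij}|h_j-h_i|. \tag{12}$$

**Step 3: the total effect.** For $x\ge0$ and $y>0$, let $\operatorname{kl}(x,y)=x\log(x/y)-x+y$. We use the standard inequalities

$$(\sqrt x-\sqrt y)^2\le\operatorname{kl}(x,y)\le(x-y)^2/y. \tag{13}$$

Put $\varphi(x)=x\log(x/b)$. Since $h_i$ is the mean of $q_i$ and the $h_j$ with weights $\lambda$ and $S_{ij}$,

$$\lambda\operatorname{kl}(q_i,h_i)+\sum_jS_{ij}\operatorname{kl}(h_j,h_i)=\lambda\varphi(q_i)+\sum_jS_{ij}\varphi(h_j)-\varphi(h_i).$$

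Multiply by $u_i$ and sum over $i$. Using (5), (13) and $\varphi(q_i)\le0$, we obtain

$$\sum_{i,j}u_iS_{ij}\big(\sqrt{h_j}-\sqrt{h_i}\big)^2\le\lambda H,\qquad H=\sum_yh_y\log\frac b{h_y}.$$

Since $Sh\le h$, we also have $\sum_{i,j}u_iS_{ij}(\sqrt{h_j}+\sqrt{h_i})^2\le4\langle u,h\rangle$. The Cauchy–Schwarz inequality now gives

$$\sum_iI_i\le C\sqrt{T\,\langle u,h\rangle\,H}. \tag{14}$$

We claim that

$$\langle u,h\rangle+H\le C(F+1)\log(2s). \tag{15}$$

Note that $b\sum_i\psi_i\le CR^d$, because $b\le1/\Delta$. For the first term, write

$$\langle u,h\rangle=\mathbf 1^TG^2q=\lambda^2\sum_{t\ge0}(t+1)\mathbf 1^TS^tq .$$

The terms with $\lambda(t+1)\le\Gamma$ sum to at most $\Gamma F$. By (7), the others sum to at most $CR^de^{-\Gamma/4}$. Take $\Gamma=4d\log(2R)$.

For the second term, write

$$H=\sum_yh_y\log\frac{b\psi_y}{R^dh_y}+dF\log R+\sum_yh_y\log\frac1{\psi_y}.$$

The first sum is at most $C$, since $\log x\le x$. In the last sum, the nodes with $\sigma_y\le R^{2d/\alpha}$ contribute at most $CF\log R$. The other nodes contribute at most

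$$2b\sum_{\sigma_y>R^{2d/\alpha}}\psi_y\log\frac1{\psi_y}\le CR^d\big(R^{2d/\alpha}\big)^{-\alpha/2}=C.$$

Since $\log(2R)\le C\log(2s)$, this proves (15). By (14), every admissible $\xi$ therefore satisfies

$$\sum_iI_i\le C\sqrt T\,(F+1)\log(2s). \tag{16}$$

**Step 4: moments.** Let $X=F-\mathbb EF$ and $\Phi=X^{p-1}$, with $p$ even. Convexity of $x^{p-2}$ gives

$$|x^{p-1}-y^{p-1}|\le\tfrac{p-1}2|x-y|(x^{p-2}+y^{p-2}).$$

The pair $(\xi,\xi^{(i)})$ is exchangeable, so (12) yields $\mathbb E|\Phi-\Phi^{(i)}|\le p\,\mathbb E[X^{p-2}I_i]$. By (11) and (16),

$$\mathbb EX^p=\operatorname{Cov}(F,\Phi)\le Cpv\,\mathbb E\big[X^{p-2}(|X|+2)\big].$$

Hence $\|X\|_p^2\le Cpv(\|X\|_p+2)$, which implies (10). ∎

### B.2 A sharper bound under a moment assumption

We first compare two channel realizations. Only the weights of the first one appear on the right side of the estimate, so the second may be arbitrarily unfavorable.

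**Lemma 4.** *Let $\bar\xi$ and $\xi'$ be admissible, with vectors $\bar u$ and $u'$ at scale $s$. Then*

$$\sum_i\psi_i\Big(\sqrt{\bar u_i}-\sqrt{u_i'}\Big)^2\le\frac{CT}\Delta\sum_{i\ne j}\psi_i\bar u_i(\bar\xi_{ij}-\xi'_{ij})^2 .$$

**Proof.** Put $k_i=\operatorname{kl}(\bar u_i,u'_i)$ and $z_{ij}=S'_{ij}-\bar S_{ij}$. Then $\sum_jz_{ij}=0$. Define

$$\Sigma=\sum_{i\ne j}\bar u_i(\psi_i+\psi_j)\frac{z_{ij}^2}{w(i-j)} .$$

By (5) and the log-sum inequality,

$$k_j\le\sum_i\operatorname{kl}(\bar u_i\bar S_{ij},u'_iS'_{ij})=\sum_i\Big[\bar S_{ij}k_i+\bar u_i\operatorname{kl}(\bar S_{ij},S'_{ij})+(u'_i-\bar u_i)z_{ij}\Big].$$

Multiply by $\psi_j$ and sum over $j$. By (7), the first term contributes at most $(1-\lambda/2)\langle k,\psi\rangle$.

The second term contributes at most $C\Sigma$. This follows from (4) and (13), using $z_{ii}^2\le\sum_{j\ne i}z_{ij}^2/w(i-j)$ for the diagonal entries.

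The third term contributes at most $\sum_i\psi_i\varrho_i|u_i'-\bar u_i|$, where

$$\varrho_i=\frac1{\psi_i}\sum_{j\ne i}|z_{ij}|\,|\psi_j-\psi_i| .$$

By (7) and the Cauchy–Schwarz inequality,

$$\varrho_i\le\frac\lambda8,\qquad \psi_i\varrho_i^2\le\frac\lambda8\sum_{j\ne i}(\psi_i+\psi_j)\frac{z_{ij}^2}{w(i-j)} .$$

By (13), $|u'_i-\bar u_i|\le k_i+2\sqrt{\bar u_ik_i}$. Therefore

$$\varrho_i|u'_i-\bar u_i|\le\frac\lambda4k_i+\frac8\lambda\bar u_i\varrho_i^2,$$

and the third contribution is at most $\frac\lambda4\langle k,\psi\rangle+\Sigma$.

Altogether, $\langle k,\psi\rangle\le CT\Sigma$. The lemma follows from (13), (6) and the identity $z_{ij}=w(i-j)(\xi'_{ij}-\bar\xi_{ij})$ for $i\ne j$. ∎

We use Talagrand's inequality in the following form [19, Theorem 4.1.1]. For a compact set $\mathcal A$ of admissible arrays, define

$$d_{\mathcal A}(\xi')^2=\min_\mu\sum_{i\ne j}\mu_{ij}^2,\qquad\mu_{ij}=\mu\{\xi:\xi_{ij}\ne\xi'_{ij}\},$$

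where $\mu$ ranges over finitely supported probability measures on $\mathcal A$. Under any product law,

$$\mathbb P(\mathcal A)\,\mathbb P(d_{\mathcal A}\ge t)\le e^{-t^2/4}. \tag{17}$$

**Lemma 5.** *Suppose that $p_0\ge3$ and that $\|u_0\|_{p_0}\le B$ and $\|u_0^{-1}\|_{p_0}\le B$ at scale $s$. Then (10) holds with*

$$v=b\,T\theta^2B^3R^{3d/p_0}.$$

**Proof.** By Lemma 1, $u$ varies by a bounded factor on balls of radius $\ell$. The same is true of $\psi$. Hence

$$\max_i\psi_i(u_i^{p_0}+u_i^{-p_0})\le\frac{C^{p_0}}\Delta\sum_i\psi_i(u_i^{p_0}+u_i^{-p_0}).$$

The right side has mean at most $(CB)^{p_0}R^d$. By Markov's inequality, with $M=CBR^{d/p_0}$, the event

$$\mathcal G=\big\{\max(u_i,u_i^{-1})\le M\psi_i^{-1/3}\text{ for all }i\big\}$$

has probability at least $3/4$.

Let $\mathcal A\subset\mathcal G$ be compact and nonempty, let $\xi'$ be admissible, and let $\mu$ attain $d_{\mathcal A}(\xi')$. Define

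$$\bar u_i=\int u_i\,d\mu,\qquad\bar\xi_{ij}=\frac1{\bar u_i}\int u_i\xi_{ij}\,d\mu .$$

The array $\bar\xi$ is admissible. Row $i$ of $S$ is an affine function of row $i$ of $\xi$, so $\int u_iS_{ij}\,d\mu=\bar u_i\bar S_{ij}$. Integrating (5) shows that $\bar u$ is exactly the vector associated with $\bar\xi$.

The definition of $\mathcal G$ gives

$$|\bar\xi_{ij}-\xi'_{ij}|\le\epsilon M\psi_i^{-1/3}\mu_{ij}/\bar u_i,\qquad 1/\bar u_i\le M\psi_i^{-1/3}.$$

Hence $\psi_i\bar u_i(\bar\xi_{ij}-\xi'_{ij})^2\le\epsilon^2M^3\mu_{ij}^2$. Since $\int F\,d\mu=\langle\bar u,q\rangle$ and $q\le b\psi$, the triangle inequality and Lemma 4 give

$$\Big(\sqrt{F(\xi')}-\Big(\int F\,d\mu\Big)^{1/2}\Big)^2\le\sum_iq_i\Big(\sqrt{u'_i}-\sqrt{\bar u_i}\Big)^2\le Cv\,d_{\mathcal A}(\xi')^2. \tag{18}$$

Let $F_0$ be a median of $F$. Since $\mathbb EF\le1$, we have $F_0\le2$. Apply (17) and (18) to $\mathcal G\cap\{F\le F_0\}$ and to $\mathcal G\cap\{F\ge F_0\}$. Both sets are compact and have probability at least $1/4$. For $Y=\sqrt F-\sqrt{F_0}$ we obtain

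$$\mathbb P(|Y|>Ct\sqrt v)\le8e^{-t^2/4}.$$

Finally, $|F-F_0|\le Y^2+3|Y|$ and $\|F-\mathbb EF\|_p\le2\|F-F_0\|_p$. This gives (10). ∎

## Appendix C: Proof of Theorem 1 and Its Corollaries

### C.1 Proof of Theorem 1

In both cases $\alpha<d$. Fix an integer $p_0\ge3$, depending only on $d$ and $\nu$, such that $R^{3d/p_0}\le Cs^{(d-\alpha)/2}$ at every scale $s$. Put

$$B=\max_{k\le n}\ \max_{\pm}\big\|(u_0^{r_k})^{\pm1}\big\|_{p_0}.$$

**Step 1: a bound on $B$ suffices.** Suppose that $B\le B_0$. Apply Lemma 5 to $q_0$ and to the test functions in (9). At scale $r_l$ we have

$$v\le CB_0^3\theta^2r_l^{-(d-\alpha)/2}.$$

Since $r_l\ge2^{l-1}$ and $\theta\le\kappa$, Lemma 2 applies with $\beta_l=C_{B_0}\theta\,2^{-cl}$. Thus, for every $p$,

$$\max_{k\le n}\ \max_\pm\big\|(u_0^{r_k})^{\pm1}-1\big\|_p\le C_{p,B_0}\,\theta. \tag{19}$$

For $k=n$ this is (1), by translation invariance. It remains to bound $B$ by a constant.

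**Step 2: case (i).** Here $3\alpha/2<d$. Lemma 1 gives $|X_0|\le C$. For $l\ge1$, Lemma 3 applies to (9) with

$$v\le Cr_l^{3\alpha/2-d}\log(2r_l)\le C2^{-cl}.$$

Lemma 2 then gives $B\le C$.

**Step 3: case (ii).** Fix the network size. For $0\le t\le1$, replace $\xi_{ij}$ by $1+t(\xi_{ij}-1)$, which still satisfies a3). Let $B(t)$ be the resulting value of $B$.

The function $B(t)$ is continuous, because each $u_0^{r_k}$ is continuous and positive on the compact set of admissible arrays. At $t=0$ all the vectors $u^r$ equal $\mathbf 1$, so $B(0)=1$.

By (19), the inequality $B(t)\le2$ implies $B(t)\le1+C\theta$. Choose $\theta_0$ so that $C\theta_0\le1/2$. Then $B(t)$ takes no value in $(3/2,2]$, and continuity gives $B(1)\le3/2$. ∎

### C.2 Proof of Corollary 1

The quantity $\Lambda-1$ is the variance of $\gamma$ under $\pi$ divided by its squared mean. By Jensen's inequality,

$$\Lambda-1\le\sum_i\pi_i(\gamma_i-1)^2\sum_j\pi_j\gamma_j^{-2}.$$

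Now (2) follows from the Cauchy–Schwarz inequality and (1) with $p=4$.

For (3), let $\bar c=\max_ic_i/\min_ic_i$, and assume without loss of generality that $\delta<2-\nu/d$. We have

$$\hat\omega-\omega_0=\frac{\langle\gamma-\mathbf 1,f\rangle}{\sum_i\pi_i\gamma_i},\qquad f_i=\pi_i(g_i-\omega_0).$$

The denominator is at least $1/\bar c$, and $|f_i|\le2\bar c/N$.

At scale $r_*$ we have $\psi\ge2^{-\nu}$ and $T\le CN^{\alpha/d}$. The positive and negative parts of $f/(2\bar c)$ are therefore test functions of height $2^\nu/N$. By Theorem 1, we may use Lemma 5 with any $p_0$. For $p_0$ large enough, it gives $v\le C_\delta\theta^2N^{\alpha/d-1+\delta}$. Taking $p=2$ in (10) proves (3). ∎

### C.3 Proof of Corollary 2

For odd $D\ge\ell$, identify the torus with the box of side $D$ centered at $0$. For $i$ and $x\neq0$ in this box, give the torus link $(i,i+x)$ the coefficient $\xi_{i,i+x}$ of the infinite array. Let $\xi^D$ be the resulting periodic array, and let $\phi_D$ be its weight $\gamma_0$.

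Let $\mathsf t_x$ denote translation. For a bounded function $f$ of finitely many coefficients, $\gamma^T\mathbf L=0$ and translation invariance give

$$\mathbb E\Big[\phi_D\sum_{x\in\mathcal V\setminus\{0\}}Za_{0x}\big(f(\mathsf t_x\xi^D)-f(\xi^D)\big)\Big]=0 .$$

Since $\nu>d$, the inner sum converges uniformly to $\mathcal Lf(\xi)$ as $D\to\infty$, where $\mathcal L$ is the bounded generator of the environment seen from the walk.

By (1), a subsequence of $\phi_D$ converges weakly in $L^2$ to some $\phi\ge0$. This limit satisfies $\mathbb E\phi=1$ and $\mathbb E[\phi\,\mathcal Lf]=0$ for all such $f$, so it is an invariant density. The functions $x^p$ and $x^{-p}$ are convex. Mazur's lemma and Fatou's lemma therefore pass the moment bounds to $\phi$. ∎

## Appendix D: Proof of Theorem 2

In this appendix, constants may depend on all fixed parameters, but not on $N$. Since the $c_i$ are equal,

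$$\Lambda=\frac1N\sum_i\gamma_i^2=1+\frac1N\sum_i(\gamma_i-1)^2 .$$

### D.1 Planar networks with $\nu>4$

For fixed $N$, we have $\gamma=\mathbf 1+\epsilon\zeta+O(\epsilon^2)$, uniformly in $U$. The first-order term satisfies $\sum_j\zeta_j=0$ and

$$\sum_iw(i-j)(\zeta_j-\zeta_i)=\sum_{i\ne j}w(i-j)(U_{ij}-U_{ji}).$$

The right side has mean zero. Take Fourier transforms over $k\in(2\pi/D)\mathbb Z^2\cap(-\pi,\pi]^2$. Independence of the $U_{ij}$ and Parseval's identity give

$$\lim_{\epsilon\to0}\frac{\mathbb E\Lambda-1}{\epsilon^2}=\frac{\operatorname{Var}U}N\sum_{k\ne0}\frac{2\sum_xw(x)^2(1-\cos k\cdot x)}{\big(\sum_xw(x)(1-\cos k\cdot x)\big)^2}.$$

The terms with $|x|=1$ show that the numerator is at least $c|k|^2$. Since $\nu>4$, we have $\sum_xw(x)|x|^2\le C$, so the denominator is at most $C|k|^4$. The limit is therefore at least

$$\frac cN\sum_{k\ne0}|k|^{-2}\ge c\log N.\qquad ∎$$

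### D.2 Worst-case fading

Take $\xi_{ij}=1+\epsilon$ if $|j|<|i|$, and $\xi_{ij}=1$ otherwise. Put

$$V_i=\sum_{j\ne i}a_{ij}(|j|-|i|).$$

Then $\sum_i\gamma_iV_i=0$. Since $\nu>d+1$, we also have $|V_i|\le C$.

For $i\ne0$,

$$|i+x|+|i-x|-2|i|\le\min(2|x|,|x|^2/|i|).$$

Moreover, some unit step from $i$ decreases the distance to $0$ by at least $1/(2\sqrt d)$. By the symmetry of $w$,

$$V_i\le\sum_xw(x)\min(|x|,|x|^2/|i|)-c\epsilon .$$

The sum tends to zero as $|i|\to\infty$, uniformly in $D$. Hence $V_i\le-c$ outside a ball $\mathcal B$ whose radius does not depend on $N$.

From $\sum_i\gamma_iV_i=0$ we obtain $\sum_{i\in\mathcal B}\gamma_i\ge cN$. The Cauchy–Schwarz inequality then gives $\Lambda\ge cN$. ∎

## References

[1] G. Scutari, S. Barbarossa, L. Pescosolido, "Distributed decision through self-synchronizing sensor networks in the presence of propagation delays and asymmetric channels," *IEEE Trans. Signal Process.* 56 (2008); arXiv:0709.2410.

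[2] R. Xin, C. Xi, U. A. Khan, "FROST – Fast row-stochastic optimization with uncoordinated step-sizes," arXiv:1803.09169.

[3] L. Liang, X. Chen, G. Luo, K. Yuan, "Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks," arXiv:2506.04600.

[4] H. Yang, X. Chen, L. Huang, S. Dey, L. Shi, "Distributed average consensus via noisy and non-coherent over-the-air aggregation," arXiv:2403.06920.

[5] C. Bordenave, P. Caputo, D. Chafaï, "Spectrum of Markov generators on sparse random graphs," arXiv:1202.0644.

[6] J. Calvert, F. den Hollander, D. Randall, "On the principal eigenvectors of random Markov matrices," arXiv:2505.01608.

[7] B. Tóth, "Central limit theorem for random walk in degenerate divergence-free random environment: $\mathcal H_{-1}$ reloaded with relaxed ellipticity," arXiv:2602.16479.

[8] G. F. Lawler, "Weak convergence of a random walk in a random environment," *Comm. Math. Phys.* 87 (1982).

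[9] C. Sabot, "Random Dirichlet environment viewed from the particle in dimension $d\ge3$," *Ann. Probab.* 41 (2013).

[10] N. Berger, M. Cohen, R. Rosenthal, "Local limit theorem and equivalence of dynamic and static points of view for certain ballistic random walks in i.i.d. environments," *Ann. Probab.* 44 (2016).

[11] J. Bricmont, A. Kupiainen, "Random walks in asymmetric random environments," *Comm. Math. Phys.* 142 (1991).

[12] A.-S. Sznitman, O. Zeitouni, "An invariance principle for isotropic diffusions in random environment," *Invent. Math.* 164 (2006).

[13] B. Fehrman, "On the existence of an invariant measure for isotropic diffusions in random environment," arXiv:1404.5274.

[14] X. Chen, Z.-Q. Chen, T. Kumagai, J. Wang, "Homogenization of symmetric stable-like processes in stationary ergodic medium," arXiv:2003.08581.

[15] X. Chen, Z.-Q. Chen, T. Kumagai, J. Wang, "Quenched invariance principle for long range random walks in balanced random environments," arXiv:2007.03391.

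[16] T. Klimsiak, T. Komorowski, L. Marino, "Homogenization of stable-like operators with random, ergodic coefficients," arXiv:2402.04752.

[17] R. O'Donnell, M. Saks, O. Schramm, R. Servedio, "Every decision tree has an influential variable," *Proc. IEEE FOCS* (2005).

[18] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Related Fields* 138 (2007).

[19] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS* 81 (1995).

[20] R. O'Donnell, R. Servedio, "Learning monotone decision trees in polynomial time," *SIAM J. Comput.* 37 (2007).
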